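# Global Convergence of Gradient Descent for Deep ReLU Networks with Sublinear Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient descent on the square loss trains a deep ReLU network to zero error even when every layer, the input layer included, has far fewer neurons than there are samples. For $N$ well-spread inputs in a dimension $d$ between $N^{2/3}$ and $N$, hidden layers of width $\max(d,N^2/d^{3/2})$ suffice, all up to logarithmic factors. At $d=N^{4/5}$ the whole network has $\tilde O(N^{4/5})$ neurons. Earlier guarantees for ReLU networks with independent Gaussian weights require a layer with at least $N$ neurons. In our setting, (i) the weights are independent Gaussians, with a smaller variance in the first layer than in the others, (ii) all layers are trained with one learning rate, and (iii) the result holds simultaneously for all bounded labels. We do not duplicate neurons or subtract the initial output. The proof combines a perturbation bound for the Jacobian, which improves on the usual one on average over the samples, with a stability argument for each individual sample.

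## 1 Introduction

A deep network of width $m$ has about $m^2$ weights per layer, so counting degrees of freedom suggests that $m\approx\sqrt N$ should be enough to fit $N$ samples. Convergence proofs for gradient descent (GD) on randomly initialized ReLU networks ask for much more, namely at least one neuron per sample.

Consider an $L$-layer network with input dimension $d$, hidden width $m$ and a scalar output. For data $X\in\mathbb R^{N\times d}$ and $Y\in\mathbb R^N$, let

$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\ \ (l<L),\qquad F_L=F_{L-1}W_L,\qquad \Phi=\tfrac12\|F_L-Y\|^2, \tag{1}$$

where $\sigma(x)=\max(0,x)$. If $J$ is the Jacobian of $F_L$, then $\|\nabla\Phi\|^2\ge2\lambda_{\min}(JJ^T)\Phi$. The task is therefore to keep the Neural Tangent Kernel (NTK) $JJ^T$ (Jacot et al., 2018) well conditioned during training.

Nguyen (2021) does this through the inequality $JJ^T\succeq F_{L-1}F_{L-1}^T$. He shows that a last hidden layer of width $N$ suffices for a constructed family of initial points, and that cubic width suffices for Gaussian weights whose output layer has reduced variance. This route ends at width $N$, below which $F_{L-1}F_{L-1}^T$ is singular.

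Below width $N$ the hidden weights have to do the fitting, and there is a second obstacle. Normalize the inputs and the pre-activation vectors to have length of order one. The natural bound on the distance travelled by GD is then $\sqrt{N/m}\gg1$. But the change $W_1\mapsto W_1-x\,\sigma(W_1^Tx)^T$, which has size $O(1)$, switches off every first-layer neuron on the sample $x$. So the NTK is singular at some points of the ball in which GD is known to stay, and one has to show that GD avoids them. Enlarging the initial weights does not help: ReLU is homogeneous, so the initial output grows along with them.

Our proof has two parts.

(a) A change of activation pattern only involves neurons whose pre-activation is near zero. Different samples have different such neurons, so no direction in parameter space can load on them for many samples at once. For a perturbation of size $\epsilon$, this replaces the usual $\epsilon^{1/3}$ bound on the change of the gradient by $\epsilon^{2/3}$, on average over the samples.

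(b) Up to a small error, the first-layer pre-activations of each sample move along a single fixed direction. The coefficient of that direction obeys a stable scalar recursion, so no sample can drift far.

**Main Contributions.** We first give sufficient conditions on the initialization under which GD converges linearly to zero loss at sublinear width (Theorem 2.3). We then verify them for Gaussian weights at any fixed depth (Theorem 3.2), under a deterministic assumption on the inputs that holds for uniform samples from the sphere. To our knowledge, this is the first proof that GD from independent Gaussian weights exactly fits arbitrary labels with a deep ReLU network having $o(N)$ neurons.

The result does not reach the counting bound $\sqrt N$, and it needs high-dimensional inputs. Like the deep result of Nguyen (2021), it departs from LeCun's variances so that one layer dominates the NTK. Unmodified LeCun and He initializations are covered when the inputs lie in a subspace of a larger ambient space (Section 3.1).

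## 2 Main Result

The depth $L\ge2$ is fixed and $N$ is large. The letters $C,c$ denote positive constants. We write $A\lesssim B$, or $A=\tilde O(B)$, for a bound up to a factor $(\log N)^C$. Constants depend only on $L$ and on the constants in the hypotheses. For a matrix, $\|\cdot\|$ is the operator norm. For a parameter vector it is the Euclidean norm. Throughout, we assume

$$\Lambda\max\Big(d,\frac{N^2}{d^{3/2}}\Big)\le m\le N,\qquad \Lambda=(\log N)^{C_0}. \tag{2}$$

The exponent $C_0$ is sufficiently large and is chosen last, so no hidden factor depends on it. Condition (2) implies $d\ge N^{2/3}$ and $N/d^{3/2}\le1/\Lambda$.

We work with a normalized form of (1), to which Section 3.1 reduces the original problem. The inputs $x_1,\dots,x_N$ are unit vectors, the labels satisfy $\|y\|_\infty\le m^{-1/2}$, and the parameters are $\theta=(V_1,\dots,V_L)$. The network is

$$h_j^0=x_j,\qquad z_j^l=\gamma_lV_l^Th_j^{l-1},\qquad h_j^l=\sigma(z_j^l),\qquad f_j=z_j^L, \tag{3}$$

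with $\gamma_1=1$ and $0<\gamma_l\le d^{-1/2}$ for $l\ge2$.

Derivatives are computed by the chain rule with $\sigma'(0)=0$. Along any segment this gives the true derivative almost everywhere, because a Lipschitz function has zero derivative at almost every point of its zero set.

Let $g_j(\theta)=\nabla f_j(\theta)$ and $b_j(\theta)=\partial f_j/\partial z_j^1$, so that the first block of $g_j$ is $x_jb_j^T$. Let $J(\theta)$ and $B(\theta)$ have rows $g_j(\theta)$ and $b_j(\theta)$. With $r^k=f(\theta_k)-y$, GD reads

$$\theta_{k+1}=\theta_k-\eta J(\theta_k)^Tr^k .$$

A quantity written without an argument is evaluated at $\theta_0$. We use the following notation.

- $\bar W_l=\gamma_lV_l$ are the initial effective weights.
- $z_j\in\mathbb R^{(L-1)m}$ collects all hidden pre-activations of sample $j$, and $A_j=\partial z_j/\partial\theta$.
- $T_j$ and $c_j$ are the derivatives of $z_j$ and $f_j$ with respect to a vector added to the hidden activations $(h_j^1,\dots,h_j^{L-1})$.
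- $S_j(t)=\{a:\sqrt m\,|z_{ja}|\le t\}$ is the set of neurons that are close to switching on sample $j$.

For $\tau\in[1/m,1]$, put $t_{ja}=\tau+\min(1,\sqrt m|z_{ja}|)$ and $\|v\|_{j,\tau}^2=\sum_av_a^2/t_{ja}$. Grouping the neurons by the size of $|z_{ja}|$ gives

$$\|v\|_{j,\tau}^2\le2\|v\|^2+2\sum_{t\in\{\tau,2\tau,4\tau,\dots\},\ t\le1}t^{-1}\|v_{S_j(t)}\|^2. \tag{4}$$

We measure the effect of a parameter direction $U=(U_1,\dots,U_L)$ on sample $j$ in two ways:

$$q_j(U)^2=\|U_1^Tx_j\|^2+\frac{\|U\|^2}{d},\qquad p_{j,\tau}(U)^2=\|A_jU\|_{j,\tau}^2+\frac{\|U\|^2}{d}.$$

The conditions on the initialization are as follows. They are required for all samples $i\ne j$, all $U$, and all $t,\tau\in[1/m,1]$, with a constant $\lambda\in(0,1]$.

**(C1)** $|\langle x_i,x_j\rangle|\lesssim d^{-1/2}$, $\|z_j^1\|\le2$, $\|\bar W_l\|\le3$ for $l\ge2$, and $|f_j|+\|c_j\|_\infty\lesssim m^{-1/2}$.

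**(C2)** $|S_j(t)|\lesssim tm$, and every $n\times n'$ submatrix of $T_j$ has norm $\lesssim\sqrt{(n+n')/m}$.

**(C3)** For every $I\subseteq[N]$,
$$\sum_{j\in I}q_j(U)^2\lesssim\Big(1+\frac{|I|}d\Big)\|U\|^2,\qquad \sum_{j=1}^Np_{j,\tau}(U)^2\lesssim\Big(\frac Nd+\frac1\tau\Big)\|U\|^2 .$$

**(C4)** $\lambda_{\min}(JJ^T)\ge\lambda$.

**(C5)** There is a unit vector $e\in\mathbb R^m$, not depending on $j$ or $U$, such that with $\Pi=\mathbb I-ee^T$,
$$\|\Pi b_j\|^2\ge\lambda,\qquad \|B\Pi\|^2\lesssim\frac N{\sqrt d},\qquad \|U_1e\|\lesssim\sqrt{\frac dN}\,\big(\|JU\|+\|U\|\big).$$

Let $\theta=\theta_0+\Delta$ with $q_j(\Delta)\le1$. By (C1), the effective weights of the layers $l\ge2$ have norm at most $4$ at $\theta$. Hence $z_j$ and $f_j$ move by at most $Cq_j(\Delta)$, and their derivatives at $\theta$ in a direction $U$ have norm at most $Cq_j(U)$. In particular,

$$q_j(U)/\sqrt2\le p_{j,\tau}(U)\le Cq_j(U)/\sqrt\tau, \tag{5}$$

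and (C3) gives $\|J\|^2\lesssim N/d$.

**Lemma 2.1.** *Assume (C1) and (C2). Let $\tau\in[1/m,1]$ and $\theta=\theta_0+\Delta$ with $q_j(\Delta)\le\tau^{3/2}$. Then, for every $U$,*

$$|\langle g_j(\theta)-g_j,U\rangle|\lesssim\tau\,p_{j,\tau}(U)\lesssim\sqrt\tau\,q_j(U).$$

**Proof.** We drop the index $j$ and mark values at $\theta$ by a prime. Let $D$ and $D'$ be the diagonal matrices of activation patterns, and let $\mathcal F$ be the set of neurons on which they differ. For $a\in\mathcal F$ we have $|z_a|\le|z_a'-z_a|$.

The set $S(\tau)$ has $\tilde O(\tau m)$ elements, each with $t_a\le2\tau$. Every $a\in\mathcal F\setminus S(\tau)$ satisfies
$$t_a\le2\sqrt m|z_a|\le2m(z'_a-z_a)^2/\tau .$$
Since $\|z'-z\|^2\le C\tau^3$ and $t_a\ge\tau$, we obtain

$$\sum_{a\in\mathcal F}t_a\lesssim m\tau^2,\qquad|\mathcal F|\lesssim m\tau. \tag{6}$$

Let $\dot z$ and $\dot f=\dot z^L$ be the derivatives at $\theta$ in the direction $U$. Put $v=(D'-D)\dot z$. This vector is supported on $\mathcal F$, and $\|v\|\le Cq(U)$. We have $\dot z^1=U_1^Tx$ and, for $2\le l\le L$,

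$$\begin{aligned}\dot z^l&=(\bar W_l+\gamma_l\Delta_l)^T(D'\dot z)^{l-1}+\gamma_lU_l^Th'^{\,l-1}\\&=\bar W_l^T(D\dot z+v)^{l-1}+\gamma_lU_l^Th^{l-1}+O\big(q(\Delta)q(U)\big).\end{aligned}$$

Up to the error term, this is the recursion at $\theta_0$ with $v$ added to the activations. Therefore

$$\dot z=AU+Tv+O\big(\tau^{3/2}q(U)\big),\qquad\dot f=\langle g,U\rangle+\langle c,v\rangle+O\big(\tau^{3/2}q(U)\big).$$

By (C2) and (6), $\|(Tv)_{S(t)}\|^2\lesssim t\|v\|^2$ for $t\in[\tau,1]$. Also $\|T\|\le C$. So (4) gives $\|Tv\|_\tau\lesssim\|v\|$, and hence $\|\dot z\|_\tau\lesssim p_\tau(U)$. By Cauchy–Schwarz, (C1) and (6),

$$|\langle c,v\rangle|\le\|c\|_\infty\Big(\sum_{a\in\mathcal F}t_a\Big)^{1/2}\|\dot z\|_\tau\lesssim\tau\,p_\tau(U).$$

This proves the first inequality. The second follows from (5). $\square$

Put $\omega=\Lambda^{-3/8}$. For a radius $R\lesssim\sqrt{N/m}$, define the convex set

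$$\mathcal B=\big\{\theta_0+\Delta:\ \|\Delta\|\le R,\ \ \max_j\|\Delta_1^Tx_j\|\le\omega\big\}.$$

**Lemma 2.2.** *Assume (2) and (C1)–(C5). For every $\theta\in\mathcal B$, every $j$ and every $U$,*

$$|\langle g_j(\theta)-g_j,U\rangle|\lesssim\omega^{1/3}q_j(U), \tag{7}$$

$$\|J(\theta)-J\|\le\sqrt\lambda/8, \tag{8}$$

$$\|B(\theta)\Pi\|^2\lesssim\frac{md}{N\Lambda}. \tag{9}$$

**Proof.** Let $\tau_0=(N/(md))^{1/3}$, which is at least $1/m$. By (2), the numbers $\epsilon_1=N^2/(md^{3/2})$ and $\epsilon_2=d/m$ are at most $1/\Lambda$. A direct computation gives
$$\tau_0^3N/\sqrt d=\epsilon_1,\qquad \tau_0^5N=(\epsilon_1^4\epsilon_2)^{1/3},\qquad \tau_0^4d=(\epsilon_1\epsilon_2)^{2/3}.$$
Dividing by $\tau_0^3$, we get

$$\max\Big(\frac N{\sqrt d},\ \tau_0^2N,\ \tau_0d\Big)\le\frac{md}{N\Lambda}\le\frac d\Lambda. \tag{10}$$

In particular $\tau_0\le1/\Lambda$ and $R/\sqrt d\lesssim\Lambda^{-3/2}$, so $q_j(\Delta)\le2\omega\le1$. Lemma 2.1 with $\tau_j=\max(\tau_0,q_j(\Delta)^{2/3})$ yields

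$$\langle g_j(\theta)-g_j,U\rangle^2\lesssim\tau_j\,q_j(U)^2. \tag{11}$$

This proves (7).

Let $I$ consist of the $d$ samples with the largest values of $q_j(\Delta)$. By (C3), the mean of $q_j(\Delta)^2$ over $I$ is $\lesssim R^2/d\lesssim\tau_0^3$. This has two consequences. First, $\sum_{j\in I}\tau_j\lesssim d\tau_0$, by Jensen's inequality. Second, there is a single $\tau\in[\tau_0,1]$ with $\tau\lesssim\tau_0$ such that $q_j(\Delta)\le\tau^{3/2}$ for all $j\notin I$.

We use the first bound of Lemma 2.1 together with (C3) outside $I$, and (11) inside $I$:

$$\|(J(\theta)-J)U\|^2\lesssim\Big(\frac{\tau_0^2N}d+\tau_0\Big)\|U\|^2+\sum_{j\in I}\tau_j\,q_j(U)^2. \tag{12}$$

By (10) and (C3), the right side is $\lesssim(\Lambda^{-1}+\omega^{2/3})\|U\|^2$. This proves (8) when $C_0$ is large.

Finally, fix a unit vector $w\in\mathbb R^m$ and an orthonormal basis $(u_n)$ of $\mathbb R^d$. Sum (12) over the $d$ directions $U^{(n)}=(u_nw^T,0,\dots,0)$. We have $\langle g_j(\theta),U^{(n)}\rangle=\langle x_j,u_n\rangle\langle b_j(\theta),w\rangle$ and $\sum_nq_j(U^{(n)})^2=2$. The result is
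$$\|(B(\theta)-B)w\|^2\lesssim\tau_0^2N+\tau_0d .$$
Together with (C5) and (10), this proves (9). $\square$

**Theorem 2.3.** *Consider the network (3), and assume (2) and (C1)–(C5). Let $\|y\|_\infty\le m^{-1/2}$ and*

$$0<\eta\le\min\Big(\frac dN,\ \frac1{4\|J\|^2}\Big).$$

*Then $\|r^k\|^2\le(1-\eta\lambda)^k\|r^0\|^2$ for all $k\ge0$, and $\theta_k$ converges to a point of zero loss.*

**Proof.** Write $\Delta^n=\theta_n-\theta_0$ and take $R=1+6\|r^0\|/\sqrt\lambda$. By (C1), $R\lesssim\sqrt{N/m}$. We prove by induction on $k$ that

$$\begin{cases}\|r^{n+1}\|^2\le\|r^n\|^2-\eta\|J^Tr^n\|^2,&n<k,\\ \|\Delta^n\|\le R/2,&n\le k,\\ \max_i\|(\Delta_1^n)^Tx_i\|\le\omega/2,&n\le k.\end{cases} \tag{13}$$

This is trivial for $k=0$. Suppose that it holds for $k$. The next step has length at most
$$2\eta\|J\|\|r^0\|\lesssim\sqrt{d/m}\le\Lambda^{-1/2}.$$
This is less than $\omega/2$ when $C_0$ is large, so $\theta_{k+1}\in\mathcal B$.

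*The loss.* Let $\bar J$ be the average of $J(\theta)$ over the segment $[\theta_k,\theta_{k+1}]$. Then $r^{k+1}=r^k-\eta\bar JJ(\theta_k)^Tr^k$. By (8) and (C4), both $\bar J^Tr^k$ and $J(\theta_k)^Tr^k$ lie within $\frac18\|J^Tr^k\|$ of $J^Tr^k$, and $\|\bar J\|\le\frac98\|J\|$. Hence

$$\|r^{k+1}\|^2\le\|r^k\|^2-\eta\Big[\tfrac{47}{32}-\big(\tfrac98\big)^4\eta\|J\|^2\Big]\|J^Tr^k\|^2\le\|r^k\|^2-\eta\|J^Tr^k\|^2 .$$

By (C4), it follows that $\|r^n\|^2\le(1-\eta\lambda)^n\|r^0\|^2$ for $n\le k+1$.

*The total displacement.* For $n\le k$, the descent inequality and (C4) give $\|r^n\|-\|r^{n+1}\|\ge\frac12\eta\sqrt\lambda\|J^Tr^n\|$. Thus

$$\sum_{n\le k}\|\theta_{n+1}-\theta_n\|\le\frac98\eta\sum_{n\le k}\|J^Tr^n\|\le\frac{3\|r^0\|}{\sqrt\lambda}\le\frac R2. \tag{14}$$

*The displacement of one sample.* Fix $i$. For $n\le k+1$, define
$$v_n=(\Delta_1^n)^Tx_i,\qquad \alpha_n=-\eta\sum_{t<n}r_i^t .$$
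None of the hidden factors below depends on $k$ or $\eta$.

We start with the component of $v_n$ along $e$. Integrating (8) from $\theta_0$ to $\theta_n$ gives $\|J\Delta^n\|\le\|r^n-r^0\|+R\lesssim\sqrt{N/m}$. By (C5),

$$|\langle v_n,e\rangle|\le\|\Delta_1^ne\|\lesssim\sqrt{d/m}\le\Lambda^{-1/2}. \tag{15}$$

For the orthogonal component, the GD update gives

$$\Pi v_n=-\eta\sum_{t<n}r_i^t\,\Pi b_i(\theta_t)-\eta\sum_{t<n}\sum_{j\ne i}\langle x_i,x_j\rangle\,r_j^t\,\Pi b_j(\theta_t). \tag{16}$$

By (C1), (9) and the geometric decay of $\|r^t\|$, the second term has norm

$$\lesssim\frac1{\sqrt d}\sqrt{\frac{md}{N\Lambda}}\ \eta\sum_{t<n}\|r^t\|\lesssim\Lambda^{-1/2}.$$

For the first term, note that $|r_i^t|\le|r_i^0|+Cq_i(\Delta^t)\lesssim\omega$, and also $|r_i^t|\le\exp(-\eta\lambda t/2)\|r^0\|$. Using the first bound for $\eta t\le C\log N$ and the second afterwards, we get $\eta\sum_{t<n}|r_i^t|\lesssim\omega$. Moreover, (7) with $U=(x_iw^T,0,\dots,0)$ gives $\|b_i(\theta_t)-b_i\|\lesssim\omega^{1/3}$. So the first term of (16) equals $\alpha_n\Pi b_i+\tilde O(\omega^{4/3})$.

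Since $\omega^{4/3}=\Lambda^{-1/2}$, these estimates and (15) show that

$$v_n=\alpha_n\Pi b_i+\tilde O(\Lambda^{-1/2}). \tag{17}$$

Next, integrate (7) from $\theta_0$ to $\theta_n$ to obtain
$$r_i^n=r_i^0+\langle g_i,\Delta^n\rangle+\tilde O(\omega^{4/3}).$$
Here $|r_i^0|\lesssim m^{-1/2}\le\Lambda^{-1/2}$ and $\langle g_i,\Delta^n\rangle=\langle b_i,v_n\rangle+O(R/\sqrt d)$. Substituting (17) gives $r_i^n=\|\Pi b_i\|^2\alpha_n+\tilde O(\Lambda^{-1/2})$. Therefore

$$\alpha_{n+1}=\big(1-\eta\|\Pi b_i\|^2\big)\alpha_n+\eta\,\tilde O(\Lambda^{-1/2}),\qquad n\le k.$$

We have $\alpha_0=0$ and $\eta\lambda\le\eta\|\Pi b_i\|^2\le\eta\|J\|^2\le1$, so $|\alpha_{k+1}|\lesssim\Lambda^{-1/2}$. By (17), $\|v_{k+1}\|\lesssim\Lambda^{-1/2}$, which is less than $\omega/2$ when $C_0$ is large.

This completes the induction. The iterates converge by (14). $\square$

Theorem 2.3 is deterministic, and conditions (C1)–(C5) do not involve the labels. The labels may therefore be chosen after the initial weights have been seen.

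## 3 Applications of Theorem 2.3

### 3.1 Gaussian Initialization: Width $N^{4/5}$ Suffices

Suppose that the rows of $X$ have a common norm $\varrho>0$. Let $\bar X=X/\varrho$ have rows $x_j$, and put
$$G=\bar X\bar X^T-\mathbb I,\qquad P=\mathbb I-\mathbf 1\mathbf 1^T/N .$$
The symbol $\circ$ denotes the entrywise product.

**Assumption 3.1.** The inputs satisfy:

1. $\max_{i,j}|G_{ij}|\lesssim d^{-1/2}$.
2. $\|\bar X_I\|^2\lesssim1+|I|/d$ for every set of rows $I$.
3. $(N/d)\|u\|^2\lesssim\|P\bar Xu\|^2$ for every $u\in\mathbb R^d$.
4. $\|G\circ G-\mathbf 1\mathbf 1^T/d\|\le1/\log N$.

Section 3.4 shows that independent uniform points on the sphere have these properties with probability $1-o(1)$. We say that an event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$.

**Theorem 3.2.** *Fix $L\ge2$ and let Assumption 3.1 hold. There are constants $C_0,C_1,\lambda>0$ with the following property. Let the width of the network (1) satisfy*

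$$(\log N)^{C_0}\max\Big(d,\frac{N^2}{d^{3/2}}\Big)\le m\le N.$$

*Draw all weights independently as $(W_l)_{ij}\sim\mathcal N(0,\beta_l^2)$, where $\beta_l^2\ge d\beta_1^2>0$ for $l\ge2$. Let $s=\varrho\,m^{(L-1)/2}\prod_l\beta_l$ denote the scale of the initial outputs. Then, w.o.p., for every $Y\in[-s,s]^N$ and every learning rate*

$$0<\eta\le\frac{\beta_1^2}{s^2}\cdot\frac d{N(\log N)^{C_1}},$$

*GD on all layers converges to a global minimum, and*

$$\Phi(\theta_k)\le\Big(1-\lambda\eta\frac{s^2}{\beta_1^2}\Big)^k\Phi(\theta_0)\qquad\text{for all }k\ge0.$$

At the largest permitted learning rate, $\tilde O\big((N/d)\log(1/\varepsilon)\big)$ iterations reduce the loss by a factor $\varepsilon$. For $d=\lceil N^{4/5}\rceil$, one may take $m=\tilde O(N^{4/5})$.

In each of the following settings, the theorem covers all labels in $[-1,1]^N$.

- *Rebalanced LeCun or He weights.* Take $\varrho=\sqrt d$ and sample the usual weights. Multiply layers $2,\dots,L$ by $\sqrt m$ and divide the first layer by $m^{(L-1)/2}$. This does not change the function computed by the initial network.
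- *NTK parameterization above the first layer.* Take $\varrho=\sqrt d$, $\beta_1^2=1/d$ and $\beta_l=1$ for $l\ge2$, and insert a factor $m^{-1/2}$ in each layer $l\ge2$. These factors divide the output by $s$, which only rescales the labels and the learning rate.
- *Unmodified LeCun or He weights on data of low intrinsic dimension.* Let the inputs have norm $\sqrt{n_0}$ and span a $d$-dimensional subspace of $\mathbb R^{n_0}$, where $n_0\ge md$. GD only sees the restriction of $W_1$ to this subspace. That restriction is again Gaussian, and $\beta_l^2/\beta_1^2=n_0/m\ge d$.

The proof rests on the following statement, which is established in Sections 3.2 and 3.3.

**Proposition 3.3.** *Assume (2) and Assumption 3.1. If the matrices $\bar W_l$ have independent $\mathcal N(0,1/m)$ entries, then (C1)–(C5) hold w.o.p., with $\lambda$ depending only on $L$.*

**Proof of Theorem 3.2.** Put
$$V_l=\frac{W_l}{\beta_1\sqrt m},\qquad \gamma_l=\frac{\beta_1}{\beta_l},\qquad y=\frac Y{s\sqrt m}.$$
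Then $\bar W_l$ has $\mathcal N(0,1/m)$ entries, and homogeneity gives $F_L=s\sqrt m\,f$. GD on $\Phi$ with learning rate $\eta$ is exactly GD for (3) with learning rate $\eta s^2/\beta_1^2$. Since $\|J\|^2\lesssim N/d$, the claim follows from Proposition 3.3 and Theorem 2.3. $\square$

We will use three consequences of the matrix Chernoff, Hoeffding and Gaussian series inequalities (Tropp, 2012). All matrices have dimensions polynomial in $N$.

**(T1)** If the $Z_a$ are independent and positive semidefinite with $\|Z_a\|\le K$, then w.o.p. $\|\sum_aZ_a\|\lesssim\|\sum_a\mathbb EZ_a\|+K$.

**(T2)** If $Z_1,\dots,Z_m$ are independent and symmetric with $\|Z_a\|\le K$, then w.o.p. $\|\sum_a(Z_a-\mathbb EZ_a)\|\lesssim K\sqrt m$.

**(T3)** For fixed matrices $Z_a$, independent standard Gaussians $\xi_a$, and $n\ge\log N$,
$$\Big(\mathbb E\Big\|\sum_a\xi_aZ_a\Big\|^n\Big)^{1/n}\le C\sqrt n\,\Big(\Big\|\sum_aZ_aZ_a^T\Big\|^{1/2}+\Big\|\sum_aZ_a^TZ_a\Big\|^{1/2}\Big).$$

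We also use that an $n\times n'$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt{n'}+t$ with probability at least $1-\exp(-t^2/2)$ (Davidson & Szarek, 2001). In particular, w.o.p. $\|z_j^1\|\le2$ for all $j$ and $\|\bar W_l\|\le3$ for all $l\ge2$. Whenever we condition on earlier layers, we assume that the w.o.p. bounds for those layers hold.

### 3.2 The Kernel at Initialization: Conditions (C4) and (C5)

Call a symmetric $N\times N$ matrix $E$ *negligible* if
$$\max_{i,j}|E_{ij}|\lesssim d^{-1/2}\qquad\text{and}\qquad\|G\circ E\|\lesssim N/d^{3/2}.$$
The matrix $G$ has zero diagonal, entries $\tilde O(d^{-1/2})$, and norm $\tilde O(N/d)$. Hence the following are negligible:

- diagonal matrices with entries $\tilde O(d^{-1/2})$;
- symmetric matrices with entries $\tilde O(1/d)$;
- matrices $u\mathbf 1^T+\mathbf 1u^T$ with $\|u\|_\infty\lesssim d^{-1/2}$.

Call a matrix *regular* if it has the form

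$$\kappa_0\mathbb I+\kappa_1\mathbf 1\mathbf 1^T+\kappa_2G+E, \tag{18}$$

where $E$ is negligible and the constants $\kappa_0>0$ and $\kappa_1,\kappa_2\ge0$ depend only on layer indices. Define
$$\Sigma^l_{ij}=\langle h_i^l,h_j^l\rangle,\qquad \Omega^p_{ij}=\Big\langle\frac{\partial f_i}{\partial z_i^p},\frac{\partial f_j}{\partial z_j^p}\Big\rangle .$$

**Lemma 3.4.** *W.o.p., the matrices $\Sigma^0,\dots,\Sigma^{L-1}$ are regular, and $\Omega^1,\dots,\Omega^{L-1}$ are regular with $\kappa_1>0$.*

**Proof.** Fix $p$. For $p\le l\le L-1$, let $Q_j^l=\partial h_j^l/\partial z_j^p$ and $\Theta^l_{ij}=\operatorname{tr}(Q_i^lQ_j^{lT})/m$. If $D_j^l$ is the activation pattern of layer $l$, then $Q_j^p=D_j^p$ and $Q_j^l=D_j^l\bar W_l^TQ_j^{l-1}$. In particular, $\|Q_j^l\|\le C$.

We show by induction on $l$ that $\Sigma^l$ is regular and, for $l\ge p$, that $\Theta^l$ is regular with $\kappa_1>0$. The induction starts from $\Sigma^0=\mathbb I+G$.

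*Conditional means.* Let $\zeta,\zeta'$ be standard Gaussians with correlation $\rho$. Put $\phi_0(\rho)=\mathbb P(\zeta>0,\zeta'>0)$ and $\phi_1(\rho)=\mathbb E\,\sigma(\zeta)\sigma(\zeta')$. Both functions are smooth, positive and strictly increasing on $(-1,1)$, and both equal $1/2$ at $\rho=1$.

Condition on the layers before $l$, and let $\rho_{ij}=\Sigma_{ij}^{l-1}/(\Sigma_{ii}^{l-1}\Sigma_{jj}^{l-1})^{1/2}$. Then

$$\mathbb E\,\Sigma^l_{ij}=(\Sigma_{ii}^{l-1}\Sigma_{jj}^{l-1})^{1/2}\phi_1(\rho_{ij}),\qquad\mathbb E\,\Theta^l_{ij}=\phi_0(\rho_{ij})\,\Theta^{l-1}_{ij}+O(1/m),$$

with the convention $\Theta^{p-1}=\mathbf 1\mathbf 1^T$. For the second formula with $l>p$, split each column of $\bar W_l$ into its projection on the span of $h_i^{l-1},h_j^{l-1}$ and an independent remainder. The two activations depend only on the projection, which has rank at most two and accounts for the $O(1/m)$ term.

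By the induction hypothesis, for $i\ne j$ all arguments in these formulas lie within $\tilde O(d^{-1/2})$ of constants, and the limit of $\rho_{ij}$ lies in $[0,1)$. Expand to first order around these constants. The remainder has entries $\tilde O(1/d)$, and the deviations of $\Sigma^{l-1}_{ii}$ and $\Sigma^{l-1}_{jj}$ give a term $u\mathbf 1^T+\mathbf 1u^T$. The other linear terms are negligible matrices and nonnegative multiples of $G$.

The diagonal entries lie within $\tilde O(d^{-1/2})$ of a constant. By strict monotonicity of $\phi_0$ and $\phi_1$, this constant exceeds the off-diagonal constant, which is positive. So both conditional means are regular with $\kappa_1>0$.

*Fluctuations.* Conditionally, each of $\Sigma^l$ and $\Theta^l$ is a sum of $m$ independent positive semidefinite matrices $Z_a$, one per neuron. W.o.p. their entries are $\tilde O(1/m)$. Truncating to this event changes the means by less than any power of $N$, since the second moments are polynomially bounded. Schur's inequality gives
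$$\|G\circ Z_a\|\le\|G\|\max_i(Z_a)_{ii}\lesssim N/(dm).$$
Apply (T2) to the individual entries and to $G\circ Z_a$. The deviation $E$ from the mean has entries $\tilde O(m^{-1/2})$ and satisfies $\|G\circ E\|\lesssim N/(d\sqrt m)$. Since $m\ge d$, it is negligible. This completes the induction.

*The output layer.* Condition on the hidden layers, and write $Q_j=Q_j^{L-1}$ and $\bar W_L=\xi/\sqrt m$. Then $\Omega^p_{ij}=\xi^TQ_iQ_j^T\xi/m$, which has mean $\Theta^{L-1}_{ij}$. By concentration of Gaussian quadratic forms, each entry deviates from its mean by $\tilde O(m^{-1/2})$ w.o.p.

To bound $G\circ(\Omega^p-\Theta^{L-1})$, define $N\times N$ matrices by

$$(H_{aa'})_{ij}=\frac{G_{ij}(Q_iQ_j^T)_{aa'}}m,\qquad H(\xi,\xi')=\sum_{a,a'}\xi_a\xi'_{a'}H_{aa'},$$

where $\xi'$ is an independent copy of $\xi$. Then $G\circ\Omega^p=H(\xi,\xi)$ and $H_{aa'}^T=H_{a'a}$. The difference $H(\xi,\xi)-H(\xi',\xi')$ is the symmetric part of $H(\xi+\xi',\xi-\xi')$, and the latter has the law of $2H(\xi,\xi')$. By Jensen's inequality, the $L^n$ norm of $\|H(\xi,\xi)-\mathbb EH(\xi,\xi)\|$ is at most twice that of $\|H(\xi,\xi')\|$.

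Applying (T3) once in $\xi$ and once in $\xi'$ bounds this by $Cn$ times the sum of the norms of four block matrices.

- Two of them are $(H_{aa'})_{a,a'}$ and $(H_{a'a})_{a,a'}$. After reordering the indices, their $(i,j)$ blocks are $G_{ij}Q_iQ_j^T/m$ and $G_{ij}Q_jQ_i^T/m$. So their norms are $\lesssim N/(m\sqrt d)$.
- The other two place all the $H_{aa'}$ in one column or in one row. They have the same norm, and for a unit vector $u$,
$$\sum_{a,a'}\|H_{aa'}u\|^2=\frac1{m^2}\sum_i\Big\|Q_i\sum_jG_{ij}u_jQ_j^T\Big\|_F^2\le\frac{C\|G\|^2}{m^2}\sum_ju_j^2\|Q_j\|_F^2\lesssim\frac{N^2}{d^2m}.$$

All four norms are thus $\lesssim N/d^{3/2}$. Markov's inequality with $n=\log^2N$ shows that $\Omega^p-\Theta^{L-1}$ is negligible w.o.p. $\square$

**Proof of (C4).** From now on, $\kappa_0,\kappa_1,\kappa_2$ are the constants in (18) for $\Omega^1=BB^T$, and $\lambda=\min(1,\kappa_0/2)$. A negligible matrix $E$ satisfies $\|(\mathbb I+G)\circ E\|\lesssim1/\Lambda$. Keeping only the first layer in the NTK, we obtain

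$$JJ^T\succeq(\mathbb I+G)\circ\Omega^1=\kappa_0\mathbb I+\kappa_1\bar X\bar X^T+\kappa_2\mathbf 1\mathbf 1^T/d+o(1),$$

where we used Assumption 3.1(4) and the error is in operator norm. So $JJ^T\succeq\lambda\mathbb I$. $\square$

**Proof of (C5).** Let $\bar b=N^{-1}\sum_jb_j$. By regularity, both $\langle b_j,\bar b\rangle$ and $\|\bar b\|^2$ equal $\kappa_1+\tilde O(d^{-1/2})$. Take $e=\bar b/\|\bar b\|$. Then $Be=\sqrt{\kappa_1}\,\mathbf 1+u$ with $\|u\|_\infty\lesssim d^{-1/2}$, and hence

$$B\Pi B^T=\kappa_0\mathbb I+\kappa_2G+E'$$

with $E'$ negligible. The diagonal entries give $\|\Pi b_j\|^2\ge\lambda$. The absolute row sums give $\|B\Pi\|^2\lesssim N/\sqrt d$.

For the last inequality of (C5), write

$$JU=\sqrt{\kappa_1}\,\bar XU_1e+\operatorname{diag}(u)\bar XU_1e+J'U+J''U.$$

Here $(J'U)_j=x_j^TU_1\Pi b_j$, and $J''$ is the Jacobian with respect to layers $2,\dots,L$. We bound the last three terms.

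- We have $\|\operatorname{diag}(u)\bar X\|\lesssim\sqrt N/d\le1$.
- We have $J'J'^T=(\mathbb I+G)\circ(B\Pi B^T)=\kappa_0\mathbb I+\kappa_2\mathbf 1\mathbf 1^T/d+o(1)$. Hence $\|PJ'\|\le C$.
- We have $J''J''^T=\sum_{l\ge2}\gamma_l^2\,\Sigma^{l-1}\circ\Omega^l$, where $\Omega^L=\mathbf 1\mathbf 1^T$. By Lemma 3.4 and $\gamma_l^2\le1/d$, this is a multiple of $\mathbf 1\mathbf 1^T$, plus $O(1/d)\,\mathbb I$, plus a matrix with entries $\tilde O(d^{-3/2})$. Hence $\|PJ''\|\lesssim1$.

It follows that $\|P\bar XU_1e\|\lesssim\|JU\|+\|U\|$. Assumption 3.1(3) finishes the proof. $\square$

### 3.3 Neurons Close to Switching: Conditions (C1)–(C3)

**Proof of (C1).** Only the bounds on $f_j$ and $c_j$ remain. The number $f_j$ and each entry of $c_j$ have the form $\langle\bar W_L,v\rangle$, where $v$ depends only on the hidden layers and $\|v\|\le C$. A Gaussian tail bound and a union bound give the claim. $\square$

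**Proof of (C2).** Condition on the layers before $l$. By Lemma 3.4, $\|h_j^{l-1}\|\ge c$. So the neurons of layer $l$ belong to $S_j(t)$ independently, each with probability at most $Ct$. Chernoff's bound gives $|S_j(t)|\lesssim tm$ for all dyadic $t\in[1/m,1]$, and monotonicity extends this to the whole interval.

Each nonzero layer block of $T_j$ has the form $\bar W_l^TM$, where $M$ depends only on earlier layers and $\|M\|\le C$. Fix $n$ rows and $n'$ columns of this block. The chosen columns of $M$ span a space of dimension at most $n'$. So the submatrix has norm at most $C(\sqrt n+\sqrt{n'}+t)/\sqrt m$ with probability at least $1-\exp(-t^2/2)$. Take $t^2=(n+n')\log^2N$ and apply a union bound over the at most $m^{n+n'}$ choices, and then over $n,n',j$ and the blocks. $\square$

**Proof of (C3).** The bound for $q_j$ follows from Assumption 3.1(2). It implies $\sum_j\|A_jU\|^2\lesssim(N/d)\|U\|^2$. By (4) and monotonicity, it remains to show for each dyadic $t\in[1/m,1]$ that, w.o.p.,

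$$\sum_j\|(A_jU)_{S_j(t)}\|^2\lesssim\Big(1+\frac{tN}d\Big)\|U\|^2\qquad\text{for all }U. \tag{19}$$

We treat one hidden layer $l$ at a time and condition on the earlier layers. Write $h_j=h_j^{l-1}$, let $w_a$ be the columns of $\bar W_l$, and put
$$I_a=\{j:\sqrt m\,|\langle w_a,h_j\rangle|\le t\}.$$

First we bound $|I_a|$. Let $n=\lceil\log^2N\rceil$. Since $\Sigma^{l-1}$ is regular and $d\ge N^{2/3}$, the Gram matrix of any $n$ of the vectors $h_j$ is $\succeq c\,\mathbb I$. The corresponding variables $\sqrt m\langle w_a,h_j\rangle$ therefore have joint density at most $C^n$, and

$$\mathbb E\binom{|I_a|}n\le\binom Nn(Ct)^n .$$

By Markov's inequality, $\mathbb P(|I_a|\ge n+2CtN)\le2^{-n}$. So $|I_a|\lesssim1+tN$ w.o.p.

Let $M_j=\partial h_j/\partial\theta$, which is zero if $l=1$. It depends only on earlier layers, and $\|M_jU\|\le Cq_j(U)$. For a neuron $a$ of layer $l$,

$$(A_jU)_a=\langle w_a,M_jU\rangle+\gamma_l\langle U_{l,a},h_j\rangle, \tag{20}$$

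where $U_{l,a}$ is column $a$ of $U_l$.

The second term of (20) satisfies
$$\sum_{j\in I_a}\gamma_l^2\langle U_{l,a},h_j\rangle^2\lesssim(1+|I_a|/d)\,\|U_{l,a}\|^2 .$$
This follows from Assumption 3.1(2) if $l=1$, and from $\gamma_l^2\le1/d$ otherwise. Summing over $a$ gives a contribution of the size allowed in (19).

The first term of (20) contributes the quadratic form of $\sum_aZ_a$, where
$$Z_a=\sum_{j\in I_a}M_j^Tw_aw_a^TM_j .$$
These matrices are independent and positive semidefinite. The bounds on $|I_a|$ and on $q_j$ give, w.o.p.,
$$\|Z_a\|\lesssim\|w_a\|^2(1+|I_a|/d)\lesssim1+tN/d .$$
Splitting a vector $v$ into its components parallel and orthogonal to $h_j$ gives
$$\mathbb E\big[\mathbf 1_{\{j\in I_a\}}\langle w_a,v\rangle^2\big]\le Ct\|v\|^2/m .$$
Hence $\|\sum_a\mathbb EZ_a\|\lesssim tN/d$.

Replace $Z_a$ by zero whenever its norm bound fails. This can only decrease its mean, and w.o.p. it does not change the sum. Now (T1) gives $\|\sum_aZ_a\|\lesssim1+tN/d$. This proves (19) and completes the proof of Proposition 3.3. $\square$

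### 3.4 Uniform Data on the Sphere

**Lemma 3.5.** *Under (2), independent uniform points on the unit sphere of $\mathbb R^d$ satisfy Assumption 3.1 with probability $1-o(1)$.*

**Proof.** Item 1 follows from concentration on the sphere and a union bound.

The vectors $\sqrt d\,x_j$ are isotropic and sub-Gaussian. By Theorem 5.39 of Vershynin (2012), the singular values of $\sqrt d\,\bar X_I$ lie within $C\sqrt d+t$ of $\sqrt{|I|}$ with probability at least $1-2\exp(-ct^2)$. Taking $t=\sqrt{|I|}\log N$ and a union bound over $I$ gives item 2.

Since $N/d\ge\Lambda$, the same theorem gives $\bar X^T\bar X\succeq\frac N{2d}\mathbb I$ w.o.p. Moreover, $\|\bar X^T\mathbf 1\|^2/N$ has mean $1$, so it is at most $N/(4d)$ with probability $1-o(1)$. This proves item 3.

For item 4, put $\psi_j=(x_jx_j^T-\mathbb I/d)/\sqrt{1-1/d}$. These are independent unit vectors in the space of traceless symmetric matrices, whose dimension exceeds $N$. Their second moment is a multiple of the identity, because the orthogonal group acts irreducibly on this space. For such vectors, Theorem 5.62 of Vershynin (2012) states that the Gram matrix $\Psi$ satisfies

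$$\mathbb E\|\Psi-\mathbb I\|\le C\Big(\log N\cdot\mathbb E\max_i\sum_{j\ne i}\langle\psi_i,\psi_j\rangle^2\Big)^{1/2}.$$

For $i\ne j$ we have $\langle\psi_i,\psi_j\rangle=(G_{ij}^2-1/d)/(1-1/d)$, which is $\tilde O(1/d)$ w.o.p. So the right side is $\lesssim\sqrt N/d\le N^{-1/6}$. Finally,
$$G\circ G-\mathbf 1\mathbf 1^T/d=(1-1/d)(\Psi-\mathbb I)-\mathbb I/d,$$
and item 4 follows from Markov's inequality. $\square$

## 4 Further Related Work

For deep ReLU networks with the square loss, Allen-Zhu et al. (2019) prove convergence at polynomial width, and Zou & Gu (2019) at width $\tilde\Omega(N^8)$. Nguyen (2021) needs only one wide layer, of cubic width under Gaussian initialization. His proof uses the eigenvalue bounds of Nguyen, Mondelli & Montúfar (2021), which themselves require a layer of width $\tilde\Omega(N)$. These works allow more general data than we do, and Nguyen (2021) also allows narrow inner layers.

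For two-layer ReLU networks, Polaczyk & Cyranka (2022) obtain width $\tilde\Omega(N^{5/4})$ under LeCun's initialization. Oymak & Soltanolkotabi (2020) train the first layer only, on spherical data with $d\le N$, and require width of order $N^4/d^3$. This is the setting closest to ours. At $d=N^{4/5}$ their bound is $N^{8/5}$, whereas Theorem 3.2 gives $\tilde O(N^{4/5})$ at every fixed depth.

Sublinear widths have been reached in other settings. Montanari & Zhong (2022) bound the smallest NTK eigenvalue of two-layer networks with $\tilde O(N)$ parameters. Bombari et al. (2022) do so for deep networks with smooth activations, and they deduce convergence of GD with $\tilde O(\sqrt N)$ neurons. Their initialization duplicates the last hidden layer with opposite output weights, so that the initial output vanishes, and then greatly enlarges those weights. This is the lazy scaling of Chizat et al. (2019), and it makes the distance travelled as small as desired. Independent weights offer no such cancellation, which is why our proof has to follow individual samples.

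For classification losses, Ji & Telgarsky (2020) and Chen et al. (2021) obtain polylogarithmic width under a margin assumption on the labels. Daniely (2020) memorizes all but a small fraction of random labels with a two-layer network of nearly minimal size. These results do not give exact interpolation of arbitrary real labels.

Several ingredients of our proof have precedents. The weaker inequality in Lemma 2.1 and bounds on sparse submatrices like (C2) go back to Allen-Zhu et al. (2019). The descent step with an averaged Jacobian and the path-length bound (14) follow Oymak & Soltanolkotabi (2019). Removing the mean of the backpropagated vectors is a central step in Bombari et al. (2022), and expansions like (18) originate with El Karoui (2010). What we add is the weighted inequality in Lemma 2.1, the estimate (19) that controls it on average over the samples, and the per-sample recursion in Theorem 2.3.

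We leave open whether the width can be lowered to $\tilde O(\sqrt N)$ with independent weights, and whether sublinear width suffices under LeCun's variances when the input dimension is also sublinear.
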